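# Circuit Treewidth Can Be Linear in Knowledge Compilation Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Circuits of treewidth $k$ can be compiled to d-SDNNFs of width $2^{O(k)}$, and this is known to be tight for every monotone DNF of bounded arity and degree. We ask whether the compilation can be reversed: if a function and its negation have structured representations of width $w$, is the function computed by a circuit of treewidth polylogarithmic in $w$? We show that the easy bound $O(w)$ is in fact optimal. For every $w$, we construct a function on $2^{O(w)}$ variables such that it and its negation have unambiguous OBDDs and compressed sentential decision diagrams (SDDs) of width $O(w)$, while every circuit for it has treewidth $\Omega(w)$. As usual, circuits have one input gate per variable, and their size is unrestricted. With $w^{O(1)}$ variables we obtain, for each fixed $\varepsilon>0$, treewidth $\Omega(w^{1-\varepsilon})$ for functions with compressed SDDs of width $O(w)$ and unambiguous OBDDs of polynomial size. The best lower bound that we can derive from earlier work is $\Omega(\log^2 w)$, which is also the limit of arguments based on the communication complexity of a single cut. Our proofs instead turn a circuit into a protocol between many players, each of whom writes few bits.

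## 1 Introduction

A common way to obtain a tractable representation of a Boolean function is to find a circuit of small treewidth for it and then compile that circuit. Amarilli, Capelli, Monet and Senellart [2] showed that a circuit of treewidth $k$ yields a complete *d-SDNNF* (deterministic structured decomposable negation normal form) of width $2^{O(k)}$. A circuit of pathwidth $k$ likewise yields a *uOBDD* (unambiguous ordered binary decision diagram). They also proved matching lower bounds for every monotone DNF of bounded arity and degree.

Write $\mathrm{ctw}(f)$ for the *circuit treewidth* of $f$, the least treewidth of a circuit computing $f$ [16, 9]. On those DNFs, $\mathrm{ctw}(f)$ is thus of the same order as the logarithm of the least d-SDNNF width. This paper asks whether anything similar holds for general functions. One known obstacle is negation, which is free for circuits but not for d-SDNNFs [22, 4]. We remove it by assumption:

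> If both $f$ and $\neg f$ have structured deterministic representations of width $w$, is $\mathrm{ctw}(f)$ polylogarithmic in $w$?

There are reasons to expect a positive answer. For an OBDD, writing the current node in binary gives a circuit of pathwidth $O(\log w)$. For a d-SDNNF, a theorem of Yannakakis [23] gives a deterministic protocol with $O(\log^2 w)$ bits across each cut of the v-tree. It would remain to combine these protocols into one circuit.

Our first contribution (Sections 4 to 6) is to show that this cannot be done. The naive circuit, which evaluates all gates of the representation and has treewidth $O(w)$, is optimal in the worst case. This holds for two restricted kinds of d-SDNNFs at once: uOBDDs, and *compressed SDDs*, the canonical form of sentential decision diagrams [13].

**Result 1** (see Theorem 4.1). *For every $w$, there is a function $f$ on $2^{O(w)}$ variables such that $f$ and $\neg f$ have complete uOBDDs and compressed SDDs of width $O(w)$, and $\mathrm{ctw}(f)=\Omega(w)$.*

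The part about uOBDDs also holds for a monotone function (Proposition 6.4). In Result 1, the treewidth is only logarithmic in the number of variables. Our second contribution (Section 7) is an almost equally large gap with polynomially many variables.

**Result 2** (see Theorem 4.2). *Fix $0<\varepsilon<1$. For every power of two $w\ge2$, there is a function $f$ on $n=w^{O(1)}$ variables such that $f$ and $\neg f$ have compressed SDDs of width $O(w)$ and complete uOBDDs of width $w^{O(1)}$, and $\mathrm{ctw}(f)=\Omega(w^{1-\varepsilon})=n^{\Omega(1)}$.*

These results complement those of Jha and Suciu [16] and of Bova and Szeider [9], who showed that bounded circuit pathwidth and treewidth correspond to bounded OBDD width and SDD width, respectively. In particular, Bova and Szeider bound circuit treewidth linearly in SDD width. Result 1 gives a lower bound of the same order.

To our knowledge, the strongest previous lower bounds follow from work on negation. Improving on Vinall-Smeeth [22], Arenas, Broadrick, Liew and Van den Broeck [4] give functions with d-SDNNFs of size $O(n)$ whose negations need DNNFs of size $n^{\Omega(\log n)}$. By [2], these functions have circuit treewidth $\Omega(\log^2 n)$. For one fixed cut, there is also a nearly quadratic gap between deterministic communication and the logarithm of the partition number [15, 3]. Neither approach can give our results: our functions and their negations are easy to compile, and every cut of their v-trees has communication complexity $O(\log^2w)$.

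The function behind Result 1 describes a search that descends a tree. At each step, the condition for entering a subtree depends only on parities computed in its *siblings*. A nondeterministic program can guess the next subtree and never compute its parity, so each level adds only a constant number of states. A circuit has to evaluate things in some order. We show that it therefore learns something about the parity of the subtree that it is about to enter, and that this information accumulates at the leaf where the search ends.

Several ingredients come from elsewhere. The selection rule uses the cyclic pattern of Berry's "Gustave function" [7], which also underlies Savický's subcube partition [21] and an example of nonlocality without entanglement by Bennett et al. [6]. The idea of finding leaked information at the moment when a protocol first learns something substantial is from [6, 12]. We implement it with a convexity argument in the spirit of [10], and add up the leaks by an information-theoretic direct sum as in [5]. Result 2 uses Savický's function and a lifting theorem [11].

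## 2 Preliminaries

**Circuits and treewidth.** A *circuit* is a directed acyclic graph of variable gates, $\neg$-gates, and $\wedge$- and $\vee$-gates of arbitrary fan-in, with a designated output. As in [2, 9], each variable labels one gate.

A *tree decomposition* of a circuit is a tree whose nodes carry sets of gates, called *bags*. The endpoints of each wire must share a bag, and the bags containing any given gate must form a nonempty connected subtree. The *width* is the largest bag size minus one. *Treewidth* is the least width of a tree decomposition, and *pathwidth* is the least width when the tree is a path.

**Protocols.** Consider $P$ players with private inputs. A *protocol* is a sequence of steps, each assigned in advance to a player. That player writes one bit on a public board, as a function of its input and of the board. The final board is the *transcript* $\Pi$. The protocol *computes* $G$ if $\Pi$ determines the value of $G$. Its *load* is the largest number of bits written by one player.

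The inputs that lead to a given board form a product set. Hence independent inputs remain independent when we condition on the board at any step.

**Entropy.** Logarithms are in base two. We write $H$ for entropy, $I$ for mutual information, and $H_2(q)$ for the entropy of a bit that equals $1$ with probability $q$. We use the chain rule and the fact that conditioning on more variables does not increase entropy.

## 3 Knowledge Compilation Classes: uOBDDs and SDDs

We describe uOBDDs for $f$ and $\neg f$ by a single object.

**Definition 3.1.** A *two-sided uOBDD* on ordered variables $v_1,\dots,v_n$ consists of state sets $Q_0,\dots,Q_n$, a set of initial states in $Q_0$, transition relations $\Delta_i\subseteq Q_{i-1}\times\{0,1\}\times Q_i$, and a labeling of $Q_n$ by bits. Every valuation must have *exactly one* run from an initial state to $Q_n$. The value computed is the label at the end of that run. The *width* is $\max_i|Q_i|$.

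A two-sided uOBDD of width $w$ for $f$ gives a complete uOBDD for $f$ of width at most $w+1$, in the sense of [2]. Each state of $Q_{i-1}$ becomes a test of $v_i$, choices become $\vee$-nodes, and missing transitions lead to a rejecting chain that tests the remaining variables. Flipping the labels of $Q_n$ gives the same for $\neg f$, in the same order.

A *v-tree* is an ordered full binary tree whose leaves are the variables. We present complete d-SDNNFs by the functions that their gates compute. This differs from [2] only in the treatment of leaves and constants.

**Definition 3.2.** A *complete d-SDNNF* assigns to each node $u$ of a v-tree a set $F_u$ of Boolean functions of the variables below $u$. If $u$ has left child $u'$ and right child $u''$, each $g\in F_u$ comes with a decomposition
$$g=\bigvee_j (p_j\wedge s_j),\qquad p_j\in F_{u'},\ s_j\in F_{u''},$$
whose conjunctions are pairwise exclusive. It *computes* the functions at the root, and its *width* is $\max_u|F_u|$.

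It is an *SDD* if, in each decomposition, the $p_j$ are satisfiable, pairwise exclusive and exhaustive. The SDD is *compressed* if the $s_j$ in each decomposition are distinct. For an SDD we measure *width* by the largest total number of conjunctions at one v-tree node.

An SDD of width $w$ is thus a d-SDNNF of width at most $\max(w,4)$. The following upper bounds are essentially those of [16, 9].

**Proposition 3.3.** *If $f$ has a complete d-SDNNF of width $w$, then $\mathrm{ctw}(f)=O(w)$. If $f$ has a two-sided uOBDD of width $w$, then it has a circuit of pathwidth $O(w)$.*

*Proof.* Read the decompositions as a circuit. Give each internal node $u$ the bag $F_u\cup F_{u'}\cup F_{u''}$. For each $\wedge$-gate at $u$, attach a copy of this bag with that gate added. Leaves need bags of constant size.

For the second claim, use one $\vee$-gate per state to compute whether it is reachable, and one $\wedge$-gate per transition. A bag contains two consecutive layers, the two literals of the variable read between them, and one $\wedge$-gate. ∎

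## 4 Lower Bounds on Circuit Treewidth

We state our bounds in Section 4.1 and derive two consequences in Section 4.2. The proofs of the bounds occupy Sections 5 to 7.

### 4.1 Results

Our main theorem shows that both parts of Proposition 3.3 are tight up to a constant factor.

**Theorem 4.1.** *For every $d\ge1$, there is a Boolean function $f_d$ on $2^{O(d)}$ variables such that:*

1. *$f_d$ has a two-sided uOBDD of width at most $52d+4$;*
2. *one compressed SDD of width $O(d)$ computes both $f_d$ and $\neg f_d$;*
3. *$\mathrm{ctw}(f_d)\ge d/200-2$.*

The second theorem applies to representations of polynomial size.

**Theorem 4.2.** *Fix $0<\varepsilon<1$. For every power of two $w\ge2$, there is a Boolean function $f$ on $w^{O(1)}$ variables such that:*

1. *$f$ has a two-sided uOBDD of width $w^{O(1)}$;*
2. *one compressed SDD of width $O(w)$ computes both $f$ and $\neg f$;*
3. *$\mathrm{ctw}(f)=\Omega(w^{1-\varepsilon})$.*

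*The implicit constants may depend on $\varepsilon$.*

### 4.2 Applications

The first consequence is that the communication complexity of cuts can underestimate circuit treewidth exponentially.

**Corollary 4.3.** *For infinitely many $n$, there is a function on $n$ ordered variables with circuit treewidth $n^{\Omega(1)}$ for which every cut into a prefix and a suffix has deterministic communication complexity $O(\log^2 n)$.*

*Proof.* Take $f$ from Theorem 4.2 with $\varepsilon=1/2$. Its construction has $w\le n\le w^{O(1)}$. At any cut, group the satisfying valuations by the state of their run. This partitions them into $W=n^{O(1)}$ rectangles. Such a partition gives a deterministic protocol with $O(\log^2W)$ bits [23]. ∎

The second consequence concerns auxiliary variables. Say that a CNF $\psi(X,Y)$ *defines* $f$ if every valuation of $X$ has exactly one extension satisfying $\psi$, and a designated variable $y\in Y$ equals $f(X)$ in that extension. The Tseitin encoding of a circuit is an example. One might hope to turn any such definition back into a circuit of similar width, but this is impossible. Here the pathwidth of a CNF is that of its primal graph.

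**Corollary 4.4.** *For every $k\ge1$, there is a CNF of pathwidth $O(k)$ and size $2^{O(k)}$ that defines a function of circuit treewidth $\Omega(2^{k/2})$.*

*Proof.* Apply Theorem 4.2 with $\varepsilon=1/2$ and $w=2^k$. Encode the run of the two-sided uOBDD in binary, as in [19], with $O(k)$ auxiliary variables per layer. Add clauses that exclude invalid codes, non-initial starting states, invalid transitions, and a value of $y$ different from the final label. The run is unique, so this CNF defines $f$. Each clause fits in a bag consisting of two consecutive layers, the input variable between them, and $y$. ∎

## 5 From Circuits to Protocols

This section reduces both theorems to lower bounds on the load of protocols. We first extract a protocol from an arbitrary circuit of small treewidth. We then introduce a class of functions to which this applies, and show how to compile them.

### 5.1 Finding Players in a Tree Decomposition

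We have no control over where a tree decomposition places the variables. However, in sufficiently large sets of variables, we can find subsets that are almost isolated from each other. The proof uses the standard closure under least common ancestors (see, e.g., [14]).

**Lemma 5.1.** *Let $C$ be a circuit of treewidth $k$, and let $V_1,\dots,V_P$ be disjoint sets of at least $20mP^2$ variables each. There are subsets $U_t\subseteq V_t$ of size $m$ with the following property. However we fix the variables outside $\bigcup_t U_t$, the resulting function has a protocol of load at most $2k+3$ in which player $t$ holds $U_t$.*

*Proof.* Put $\theta=10mP$ and shrink each $V_t$ to size $2\theta P$. Take a rooted tree decomposition $T$ of width $k$. By attaching leaves and duplicating bags, we may assume that every node has at most two children, and that each variable of $\bigcup_tV_t$ has its own *marked* leaf whose bag contains it.

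*Choosing the subsets.* As long as possible, pick a deepest node whose remaining subtree has more than $\theta$ marked leaves, and discard that subtree. At most $2P^2$ nodes are picked, all of them internal in $T$. Let $S$ be their closure under least common ancestors, so that $|S|\le4P^2$. The components of $T-S$ contain all marked leaves and have three properties.

- Each contains at most $\theta$ marked leaves, because we picked deepest nodes.
- There are at most $2|S|+1\le9P^2$ of them, because the top of a component is the root or a child of a node of $S$.
- At most two edges of $T$ leave each of them. At most one goes up. If two went down to nodes of $S$, the least common ancestor of those nodes would lie in the component.

Fix $t$. The components with fewer than $m$ marked leaves from $V_t$ together contain fewer than $9mP^2<\theta P$ of these leaves. The other components contain more than $\theta P$, so there are more than $P$ of them. We can therefore choose distinct components $T_1,\dots,T_P$ such that $T_t$ contains $m$ marked leaves from $V_t$. Let $U_t$ be the corresponding variables.

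*The protocol.* A gate is *private to $t$* if it occurs only in bags of $T_t$. It is *public* if it is private to nobody. Let $\partial_t$ be the set of gates occurring both inside and outside $T_t$. These gates are public. Each occurs at both ends of an edge leaving $T_t$, so $|\partial_t|\le2k+2$. The variables of $U_t$, and all neighbors of gates private to $t$, are either private to $t$ or in $\partial_t$.

Process the gates in topological order. We maintain that each processed public gate has a value determined by the board, and each processed private gate has a value known to its owner. Private gates and fixed variables need no communication. If a variable of $U_t$ is public, player $t$ writes its value.

For any other public gate $g$, each player who owns a private input of $g$ writes one bit. This bit is the conjunction or disjunction of those inputs, according to the type of $g$, or the input itself if $g$ is a $\neg$-gate. The board then determines $g$.

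Player $t$ writes at most one bit for each gate of $\partial_t$. If the output gate is private, its owner writes one more. ∎

### 5.2 Register Trees and Their Expansions

Our functions are built on trees in which a node offers many values to its parent, while each case in the definition of a value uses at most one value per child.

**Definition 5.2.** A *register tree* is an ordered rooted tree whose internal nodes have at least two children. Each node has a set of Boolean *registers*. The $P$ leaves are players, and the registers of leaf $t$ are its $m$ input bits $z_{t,\ell}$. A register of an internal node is of one of two kinds.

- A *plain register* is the XOR, or the AND, of one register from each child.
- A *table* is a list of terms, each with an output bit. A *term* prescribes the value of at most one register of each child. Every assignment of bits to the children's registers must satisfy exactly one term, whose output bit is the value of the table.

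The root has one register $G$, the function computed by the tree.

To apply Lemma 5.1, we make each input bit available in many places. Selector variables of this kind are a standard way to pass from a fixed partition to all partitions [18]. We also replace output bits by variables, a device used by Bova [8] to make SDDs compressed.

**Definition 5.3.** Put $N=40mP^2$. The *expansion* of a register tree replaces each input bit $z_{t,\ell}$ by
$$\bigoplus_{j=1}^N\,(a_{t,\ell,j}\wedge b_{t,j}),$$
with new *address variables* $a_{t,\ell,j}$ and *data variables* $b_{t,j}$. It also replaces the output bit of each term of each table by a new *table variable*. Each register $g$ thereby becomes a function $\hat g$.

We order the variables recursively. At a leaf $t$, we list $b_{t,j}$ followed by all $a_{t,\ell,j}$, for $j=1,\dots,N$ in turn. At an internal node, we list the variables of the children from left to right, and then the table variables of the node.

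**Proposition 5.4.** *If $\mathrm{ctw}(\hat G)=k$, then $G$ has a protocol of load at most $2k+3$.*

*Proof.* Apply Lemma 5.1 with $V_t=\{b_{t,1},\dots,b_{t,N}\}$, and index the $m$ elements of $U_t$ as $b_{t,j(t,\ell)}$. Set $a_{t,\ell,j}=1$ exactly when $j=j(t,\ell)$. Set the data variables outside $\bigcup_t U_t$ to $0$, and set the table variables to the original output bits. What remains is $G$, with $z_{t,\ell}=b_{t,j(t,\ell)}$. ∎

### 5.3 Compiling Expansions

**Lemma 5.5.** *Suppose that each node has at most $r$ registers and each table has at most $c\ge1$ terms. Then one compressed SDD of width $O(cr)$ computes $\hat G$ and $\neg\hat G$.*

*Proof.* The *comb* of a list of v-trees joins the first two, then joins the result with the third, and so on. For a leaf $t$, form the comb of $b_{t,j}$ and its address variables for each $j$, and take the comb of these $N$ trees. For an internal node, take the comb of the children's v-trees. If the node has tables, add a new root with this comb on the left and a comb of its table variables on the right.

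We place functions on this v-tree as follows. Each v-tree leaf gets its variable. Each $\hat g$ is placed at the root of the v-tree of its node, together with its partial results below:

- For an input bit $z_{t,\ell}$, the $j$-th inner comb gets $b_{t,j}$ until $a_{t,\ell,j}$ is attached, and $a_{t,\ell,j}\wedge b_{t,j}$ from then on. The outer comb gets the partial XORs.
- For a plain register, the comb of the children gets the partial XORs or ANDs.
- For each term of a table, the comb of the children gets its partial conjunctions. Its table variable is placed on all nodes above that variable in the right comb.

Each v-tree node receives at most $cr$ functions. Add their negations and both constants.

Consider a table with expanded terms $p_j$ and table variables $s_j$. We use
$$\hat g=\bigvee_j(p_j\wedge s_j),\qquad \neg\hat g=\bigvee_j(p_j\wedge\neg s_j),$$
omitting unsatisfiable terms. These decompositions are compressed, and contribute at most $2cr$ conjunctions at any node.

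Every other function at an internal node has the form $\varphi(p,s)$, where $\varphi$ is a binary Boolean operation, $p$ is at the left child and $s$ is at the right child. We use
$$(p\wedge\varphi(1,s))\vee(\neg p\wedge\varphi(0,s)).$$
If the two right factors coincide, we merge the conjunctions into one with left factor $1$. Otherwise we drop any conjunction whose left factor is unsatisfiable. The result is compressed and has at most two conjunctions. ∎

For uOBDDs we must count how much is remembered while a child is read. Let $W(g)$ be the least width of a two-sided uOBDD for $\hat g$ on the variables of its subtree, in the above order. The *$i$-prefix* of a term is its part concerning the children strictly before child $i$. If $g$ is a table and $g'$ is a register of child $i$, let $\mu(g,g')$ be the number of distinct $i$-prefixes of those terms of $g$ that use $g'$.

**Lemma 5.6.** *If $g$ is an input bit or is built from input bits by plain XOR registers, then $W(g)\le4$. If $g$ is a plain XOR of plain ANDs of two input bits, then $W(g)\le16$. If $g$ is a table with $c$ terms, then*
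$$W(g)\le c+2+\max_i\sum_{g'\text{ at child }i}\mu(g,g')\,W(g').$$

*Proof.* In the first case, a deterministic program stores a running parity and the current data variable. In the second, it also stores the outer parity and the first argument of the current AND.

For a table, the program enters child $i$ holding an $i$-prefix $\pi$, initially empty. It guesses one of the actions that occur in terms with this prefix: skip the child, or evaluate a particular register $g'$. In the latter case it runs the program for $\hat g'$ while keeping $\pi$, appends the resulting condition to $\pi$, and aborts unless this is an $(i+1)$-prefix of a term. After the last child it holds a full term, and it outputs the table variable of that term. Guesses are merged into the adjacent transitions.

Each subprogram has exactly one run, so complete runs correspond to satisfied terms, of which there is exactly one. Inside child $i$, there are at most $c$ states for skipping and $\mu(g,g')W(g')$ states for each $g'$. Reading the table variables takes at most $c+2$ states. ∎

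## 6 Proof of the Linear Lower Bound

We define a register tree in Section 6.1, analyze one of its levels in Section 6.2, and combine the levels in Section 6.3. Section 6.4 gives the monotone variant.

### 6.1 Construction

Define $\mathrm{sel}:\{0,1\}^3\to\{0,1,2,3\}$ by the following table, where $*$ stands for either bit.

| $x_1x_2x_3$ | $000$ or $111$ | $*01$ | $1{*}0$ | $01*$ |
|---|---|---|---|---|
| $\mathrm{sel}$ | $0$ | $1$ | $2$ | $3$ |

For $i\in\{1,2,3\}$, we have $\mathrm{sel}=i$ exactly when $(x_{i+1},x_{i+2})=(0,1)$, with indices taken cyclically in $\{1,2,3\}$. This condition does not involve $x_i$.

Take the complete 4-ary tree of depth $d$, and call the children of a node $v$ by $v0,v1,v2,v3$. Each leaf $t$ holds $z_t=(z_{t,0},\dots,z_{t,d})$, so $P=4^d$ and $m=d+1$.

A node $v$ at depth $j$ has the registers $\bigoplus_{t\text{ below }v}z_{t,\ell}$ for $1\le\ell\le j$, which are plain when $v$ is internal. We call the one with $\ell=j$ by $x_v$. The node has one more register $y_v$. At a leaf, $y_t=z_{t,0}$. At an internal node,
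$$y_v=y_{v\sigma},\qquad\text{where }\sigma=\mathrm{sel}(x_{v1},x_{v2},x_{v3}).$$
This is a table with ten terms. Each combines one of the five patterns above with a value for $y_{v\sigma}$. Since the pattern does not mention the selected child, each term uses at most one register per child.

Let $G_d$ be the register $y$ of the root, and put $f_d=\hat G_d$. The number of variables is $O(m^2P^3)=2^{O(d)}$.

**Lemma 6.1.** *The function $f_d$ satisfies items 1 and 2 of Theorem 4.1.*

*Proof.* Item 2 is Lemma 5.5 with $c=10$ and $r=d+1$.

For item 1, observe that $\mu(y_v,y_{vi})=1$ for all $i$. The only prefix is empty for $i\in\{0,1\}$, is $x_{v1}=1$ for $i=2$, and is $(x_{v1},x_{v2})=(0,1)$ for $i=3$. Also $\mu(y_v,x_{vi})\le10$ and $W(x_{vi})\le4$. Lemma 5.6 gives
$$W(y_v)\le52+\max_iW(y_{vi}),$$
and $W(y_t)\le4$ at the leaves. ∎

### 6.2 Information Revealed at One Level

The next lemma says that every protocol reveals a constant amount of information about the bit that the selection rule did not need. The length of the protocol plays no role.

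**Lemma 6.2.** *Let the players have independent random inputs, and fix four disjoint groups of players, numbered $0$ to $3$. For each $i$, let $x_i$ and $y_i$ be bits determined by the inputs of group $i$, each uniformly distributed. Put $\sigma=\mathrm{sel}(x_1,x_2,x_3)$. If the transcript $\Pi$ of a protocol determines $y_\sigma$, then*
$$H(x_\sigma\mid\Pi,\sigma)\le1-\tfrac1{100}.$$

*Proof.* For $q\in[0,1]^3$, with cyclic indices, define
$$L(q)=\sum_{i=1}^3(1-q_{i+1})\,q_{i+2}\,\bigl(1-H_2(q_i)\bigr).$$
Let $q^*_i=\Pr[x_i=1\mid\Pi]$ for $i\in\{1,2,3\}$. Given $\Pi$, the groups are independent. So the event $\sigma=i$ has conditional probability $(1-q^*_{i+1})q^*_{i+2}$ and is conditionally independent of $x_i$. Bounding the entropy by $1$ when $\sigma=0$, we get
$$1-H(x_\sigma\mid\Pi,\sigma)\ \ge\ \mathbb E\,L(q^*).\tag{1}$$

*A potential function.* The function $L$ is nonnegative and convex in each coordinate separately. Put $R=[\frac14,\frac34]^3$ and $\gamma=(1-H_2(\frac14))/16$. Define
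$$\Psi(q)=\begin{cases}\max(L(q),\gamma)&\text{if }q\in R,\\ L(q)&\text{otherwise.}\end{cases}$$
We claim that $\Psi$ is also convex in each coordinate. Fix the coordinates other than $q_i$. If one of them is outside $[\frac14,\frac34]$, then $\Psi=L$ for all $q_i$. Otherwise, the $i$-th summand of $L$ is at least $\gamma$ whenever $q_i\notin[\frac14,\frac34]$, so $\Psi=\max(L,\gamma)$ for all $q_i$. Both cases give a convex function.

Now follow the vector of conditional probabilities of $x_1,x_2,x_3$ as the board grows. It starts at $(\frac12,\frac12,\frac12)$ and ends at $q^*$. At each step its expected change, given the current board, is zero. By independence, only the coordinate of the speaker's group, if there is one, can change. Applying Jensen's inequality at each step gives
$$\gamma=\Psi(\tfrac12,\tfrac12,\tfrac12)\le\mathbb E\,\Psi(q^*)\le\mathbb E\,L(q^*)+\gamma\Pr[q^*\in R].\tag{2}$$

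*Ending in $R$ is unlikely.* Condition on a transcript with $q^*\in R$, and let $o$ be the value of $y_\sigma$ that it determines. For each $i\in\{0,1,2,3\}$, the event $\sigma=i$ has positive probability and depends only on groups other than $i$. It is therefore independent of $y_i$. As it implies $y_i=o$, we must have $y_i=o$ with probability one.

Thus $q^*\in R$ implies $y_0=y_1=y_2=y_3$, an event of unconditional probability $1/8$. By (2), $\mathbb E\,L(q^*)\ge7\gamma/8$. Since $1-H_2(\frac14)>0.188$, this exceeds $1/100$, and (1) concludes the proof. ∎

### 6.3 Adding Up the Levels

Lemma 6.2 gives information about the parity of a whole subtree. Once the inputs of all other players are known, this becomes information about a single player. We take that player to be the leaf where the search ends, because it lies in the selected subtree at every level.

**Proposition 6.3.** *Every protocol computing $G_d$ has load at least $d/100$.*

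*Proof.* Let $K$ be the load, and draw all input bits independently and uniformly. Starting from the root $\tau_0$, follow the selected children $\tau_1,\dots,\tau_d$, and put $\tau=\tau_d$. Let $Z_{<\ell}$ consist of the bits $z_{t,j}$ of all leaves $t$ with $1\le j<\ell$. It determines $\tau_{\ell-1}$.

Fix a leaf $t$. Write $t_\ell$ for its ancestor at depth $\ell$, and $z_{-t}$ for the inputs of the other leaves. The condition for selecting a child involves only its siblings, so the event $\tau=t$ is determined by $z_{-t}$. Conditioned on this event, $z_t$ is still uniform and independent of $z_{-t}$.

Given $z_{-t}$, the transcript is determined by the at most $K$ bits that $t$ writes. By the chain rule,
$$\begin{aligned}K&\ge I(z_{t,1},\dots,z_{t,d};\Pi\mid z_{-t},\tau=t)\\&=\sum_{\ell=1}^d\Bigl(1-H(z_{t,\ell}\mid\Pi,z_{-t},z_{t,1},\dots,z_{t,\ell-1},\tau=t)\Bigr).\end{aligned}$$
Given $z_{-t}$, the bits $z_{t,\ell}$ and $x_{t_\ell}$ determine each other. Moreover, the variables on which the $\ell$-th entropy is conditioned determine $Z_{<\ell}$. That entropy is therefore at most $H(x_{t_\ell}\mid\Pi,Z_{<\ell},\tau=t)$. Averaging over $t$ with weights $\Pr[\tau=t]$, and then conditioning on $\tau_\ell$ instead of $\tau$, we obtain
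$$K\ge\sum_{\ell=1}^d\Bigl(1-H(x_{\tau_\ell}\mid\Pi,Z_{<\ell},\tau_\ell)\Bigr).\tag{3}$$

Fix $\ell$ and condition on a value of $Z_{<\ell}$. This fixes $v=\tau_{\ell-1}$ and makes $G_d$ equal to $y_v$. The players' inputs remain independent. Let group $i$ consist of the leaves below $vi$. The bit $x_{vi}$ is a nonempty parity of bits of index $\ell$, so it is uniform. The bit $y_{vi}$ equals $z_{t',0}$ for a leaf $t'$ chosen by bits of index greater than $\ell$, so it is uniform too.

Lemma 6.2 applies under each such conditioning. Hence each summand of (3) is at least $1/100$. ∎

*Proof of Theorem 4.1.* Items 1 and 2 are Lemma 6.1. Propositions 5.4 and 6.3 give $2\,\mathrm{ctw}(f_d)+3\ge d/100$, which implies item 3. ∎

### 6.4 Monotone Functions

The matching bounds of [2] concern monotone formulas. Monotonicity alone does not restore the converse.

**Proposition 6.4.** *For every $d\ge1$, there is a monotone function on $2^{O(d)}$ variables with a two-sided uOBDD of width $O(d)$ and circuit treewidth at least $d/200-2$.*

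*Proof.* Insert a *flag* variable before each data variable of $f_d$. Replace every non-data variable $u$, including the flags, by two consecutive variables $u^+,u^-$. Define $f_d^+$ by the first of the following rules that returns a value.

1. Return $1$ if some $(u^+,u^-)$ equals $(1,1)$. Otherwise return $0$ if one equals $(0,0)$.
2. Read each $u$ as $u^+$, and call a data variable *active* if its flag is $1$. Return $0$ if the number of active variables is odd.
3. Split the active variables into consecutive pairs. Return $1$ if some pair equals $(1,1)$. Otherwise return $0$ if one equals $(0,0)$.
4. Return $f_d$, with the inactive data variables replaced by $0$.

To check monotonicity, let $\nu\le\nu'$ and $f_d^+(\nu)=1$. Unless rule 1 returns $1$ on $\nu'$, the two valuations agree on all $u^+,u^-$, so they have the same, even, set of active variables. Unless rule 3 then returns $1$ on $\nu'$, they also agree on the active variables, and rule 4 returns $1$ on both.

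Rules 1 to 3 can be checked deterministically with constant memory while the program for $f_d$ runs as in rule 4. This gives width $O(d)$.

Finally, $N=40mP^2$ allows us to apply Lemma 5.1 to the data variables with $2m$ in place of $m$. Make exactly the variables of $\bigcup_tU_t$ active. Each player then holds $m$ pairs, which it sets to $(z_{t,\ell},\neg z_{t,\ell})$. Fix the addresses to select the first member of each pair, and the table variables to the original output bits, always with $u^-=\neg u^+$. The resulting protocol computes $G_d$, so Proposition 6.3 gives the bound. ∎

## 7 Proof of the Bound for Polynomially Many Variables

In Section 6, each level adds a constant to the load of one player. To prove Theorem 4.2, we make each level almost double the *average* load, so that logarithmic depth suffices.

**Prerequisites.** Let $D(g)$ be the least depth of a decision tree for $g$. We write $g\circ g'$ for $g$ applied to copies of $g'$ on disjoint variables. We use three published results.

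**Theorem 7.1** ([20]; see [17, Proposition 1]). *For total Boolean functions, $D(g\circ g')=D(g)D(g')$.*

**Theorem 7.2** ([17, Proposition 9], using the function of [21]). *For every $e\ge1$, there is a Boolean function $M$ on $4^e$ variables with $D(M)=4^e$ whose domain can be partitioned into subcubes on which $M$ is constant, each fixing at most $3^e$ variables.*

Let $\mathrm{IP}_\beta$ be the inner product modulo two of two vectors of $\beta$ bits, held by Alice and Bob respectively.

**Theorem 7.3** ([11, Theorem 1.2], for inner product). *There are constants $c_0\ge1$ and $c_1>0$ such that, for every Boolean function $g$ on $p\ge2$ variables and every $\beta\ge c_0\log p$, the deterministic two-party communication complexity of $g\circ\mathrm{IP}_\beta$ is at least $c_1\beta D(g)$.*

### 7.1 A Table That Needs Almost Two Queries per Child

Choose $e\ge1$ with $2-(3/4)^e\ge2^{1-\varepsilon}$, and put $\kappa=4^e$. Take $M$ and its partition from Theorem 7.2. For $x\in\{0,1\}^\kappa$, let $\mathrm{Free}(x)$ be the set of coordinates that the subcube containing $x$ leaves unfixed. Define
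$$\Gamma(x,y)=M(x)\oplus\bigoplus_{i\in\mathrm{Free}(x)}y_i,\qquad x,y\in\{0,1\}^\kappa.$$

**Lemma 7.4.** *The function $\Gamma$ is given by a table with $2^\kappa$ terms, each of which uses exactly one of $x_i,y_i$ for every $i$. Moreover, $D(\Gamma)\ge2^{1-\varepsilon}\kappa$.*

*Proof.* Take one term for each subcube and each assignment to the $y_i$ on its free coordinates. These terms partition the inputs and determine $\Gamma$. Their number is the sum of the sizes of the subcubes, which is $2^\kappa$.

As $D(M)=\kappa$, an adversary can answer queries to $x$ so that $M(x)$ stays undetermined until all of $x$ has been queried. Let it also answer $0$ to every query to $y$. When a decision tree for $\Gamma$ stops, the completion $y=0$ shows that $M(x)$ is determined, so all of $x$ has been queried. Every $y_i$ with $i\in\mathrm{Free}(x)$ must have been queried too, since flipping it changes $\Gamma$. Hence $D(\Gamma)\ge2\kappa-3^e\ge2^{1-\varepsilon}\kappa$. ∎

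### 7.2 Proof of Theorem 4.2

**Construction.** Let $w=2^h$, and start from the complete $\kappa$-ary tree of depth $h$. A node at depth $j$ has one register for each word $\alpha\in\{0,1\}^j$. For $j<h$, register $\alpha$ is the table of $\Gamma$, where $x_i$ and $y_i$ are the registers $\alpha0$ and $\alpha1$ of child $i$. Every non-root register is used by exactly one register of the parent. The root therefore computes the $h$-fold composition $\Gamma_h=\Gamma\circ\dots\circ\Gamma$ of the $(2\kappa)^h$ registers at depth $h$.

Put $\beta=\lceil c_0h\log(2\kappa)\rceil$. Give each node at depth $h$ exactly $\beta$ children, and give each of these two leaf children. All new nodes have $w$ registers, indexed by $\{0,1\}^h$. Register $\alpha$ is the AND of the children's registers $\alpha$ at depth $h+1$, and their XOR at depth $h$.

This register tree has $m=w$ and $P=2\beta\kappa^h$. It computes $G=\Gamma_h\circ\mathrm{IP}_\beta$, where Alice holds the left leaf of each pair and Bob the right one. Let $f=\hat G$.

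**Upper bounds.** Since $\kappa$ is constant, $f$ has $O(m^2P^3)=w^{O(1)}$ variables. Lemma 5.5 with $r=w$ and $c=2^\kappa$ gives item 2. In Lemma 5.6, the numbers $\mu(g,g')$ at one child sum to at most $c$, so each of the $h$ table levels multiplies the width by at most $4c$. We obtain a two-sided uOBDD of width at most $16(4c)^h=w^{O(1)}$, which is item 1.

**Lower bound.** Let $k=\mathrm{ctw}(f)$. By Proposition 5.4, $G$ has a protocol in which at most $(2k+3)P$ bits are written altogether. As in lower bounds for oblivious branching programs [1], Alice and Bob can simulate it by each acting for their own leaves. Theorems 7.1 and 7.3 and Lemma 7.4 give
$$(2k+3)\cdot2\beta\kappa^h\ \ge\ c_1\beta\,D(\Gamma)^h\ \ge\ c_1\beta\,\kappa^h\,w^{1-\varepsilon}.$$
Hence $2k+3\ge\frac{c_1}{2}w^{1-\varepsilon}$, which is item 3. ∎

## 8 Conclusion

If $w$ is the least width of a complete d-SDNNF for $f$, then $\mathrm{ctw}(f)$ lies between $\Omega(\log w)$ and $O(w)$. Monotone DNFs of bounded arity and degree are at the lower end [2]. We have shown that the upper end is reached by functions that, together with their negations, have uOBDDs and compressed SDDs of width $O(w)$. Circuit treewidth can also be polynomially large when all these representations have polynomial size.

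Two questions remain. First, with $w^{O(1)}$ variables our bound is nearly linear in the SDD width, but only polynomial in the uOBDD width. We do not know the best exponent for two-sided uOBDDs in this regime. Second, our functions rely on long parities, so they say little about functions given by short formulas. If $f$ has a DNF with $s$ terms, of arbitrary arity and degree, and a d-SDNNF of size $s$, is $\mathrm{ctw}(f)$ polylogarithmic in $s$?
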